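# The Exact Price of Adaptive Sampling for Always-Valid Bounds in Online Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Always-valid risk bounds for online matrix completion rest on an envelope for the operator norm of the accumulated noise matrix. For a $d\times d$ matrix whose rows and columns are each sampled at most $N$ times, Wang and Li use an envelope of order $\sqrt{N\log(d/\alpha)}$. We determine how far it can be lowered when the sampling policy may react to feedback. If no entry is sampled more than $b$ times, the smallest valid envelope is, up to absolute constants,
$$\sqrt N+\sqrt{b\,\log(ed)\,\log(eN/b)}+\sqrt{b\log(1/\alpha)}.$$
For fixed designs, the Bandeira–van Handel inequality gives the same expression without the factor $\log(eN/b)$. A tournament policy shows that this factor is necessary, and a chaining argument shows that no policy does worse. The worst-case price of adaptivity is therefore of order $\sqrt{\log\log d}$. We deduce a corrected and sharper always-valid risk bound.

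## 1 Introduction

We study matrix completion under continuous monitoring, as formulated by Wang and Li [1]. A policy observes one noisy entry at a time and may use all earlier feedback to choose the next. The decision maker refits a nuclear-norm penalized estimator and wants one guarantee that covers all times.

The design principle in [1] is to regularize at the smallest level that always dominates the operator norm of the score. Their level comes from a matrix Freedman-type inequality, which multiplies the variance by $\log d$. For independent entries, this logarithm can be moved into an additive term [2]. Deciding what survives under adaptive sampling raises three questions.

**(a) Can feedback enlarge the noise?** A policy cannot bias its next observation, but it can choose which past observations to connect.

**(b) How large can the effect be?** The moment computations behind [2] use independence, and the sampled pattern now depends on the noise.

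**(c) What does monitoring cost?** The envelope must hold at all sample sizes at once.

### 1.1 Main contributions

**(i) A policy that breaks the fixed-design bound.** Theorem 3.1 produces a noise matrix of norm at least $c\sqrt{b\log d\,\log(N/b)}$ from i.i.d. Gaussian noise.

**(ii) The optimal envelope.** Theorem 3.2 gives a matching upper bound for every policy and every sub-Gaussian martingale difference noise. The two bounds agree up to absolute constants for all $d,N,b$ and $\alpha\le1/4$.

**(iii) An improved always-valid risk bound.** Theorem 3.4 turns the envelope into a computable regularization sequence. It includes an iterated logarithm that is missing from [1] and cannot be omitted.

| Setting | Order of the envelope at constant confidence | Of order $\sqrt N$ when |
|---|---|---|
| Adaptive, upper bound [1, 3] | $\sqrt{N\log d}$ | $d$ is bounded |
| Fixed design, sharp [2] | $\sqrt N+\sqrt{b\log d}$ | $N/b\gtrsim\log d$ |
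| Adaptive, sharp (this paper) | $\sqrt N+\sqrt{b\log d\,\log(eN/b)}$ | $N/b\gtrsim\log d\,\log\log d$ |

### 1.2 Related Works

**Matrices with independent entries.** The closest result is that of Bandeira and van Handel [2]. Two-sided refinements are due to Latała, van Handel and Youssef [4] and, for general regular entries, to Meller [5]. All require independence. The factor $\sqrt{\log\log d}$ in [5] has a different source, the weak moments of Rademacher sums.

**Matrix martingales.** Tropp's Freedman inequality [3] allows adaptivity but has a multiplicative logarithm. His comparison theorem [6] controls a martingale by one fixed Gaussian model. For a policy free to visit any entry $b$ times, a dominating model has norm of order $\sqrt{bd}$. Selection-induced outliers in a different model, the Gram matrices of Gaussian bandits, are studied in [7].

**Time-uniform inference.** We use the standard union bound over geometric epochs [8]. Iterated-logarithm lower bounds for general estimators appear in [9].

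**Borrowed techniques.** Splitting a test vector by magnitude goes back to Kahn and Szemerédi [10]. Counting connected sets appears in Bilu and Linial [11] and Latała [12]. We also use the code-length view of chaining [13], random covers in the spirit of Sapozhenko's containers [14], a good-$\lambda$ argument [15], and the transportation method of Marton and Talagrand [16]. The tournament resembles successive elimination in bandits, with a merging step added.

### 1.3 Notations

The operator, Frobenius and nuclear norms are $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{nuc}$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\lesssim,\asymp$ hide such constants. We put $L=\log(ed)$. Matrices are square for simplicity. By padding with zeros, the upper bounds on the noise matrix hold for $d_1\times d_2$ matrices with $d=d_1\vee d_2$.

## 2 Problem formulation

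**Model specifications.** The target $\Theta^*\in\mathbb R^{d\times d}$ has rank at most $r$ and entries in $[-\gamma,\gamma]$. Let $(\mathcal H_t)$ be a filtration. At step $t$ the policy picks an $\mathcal H_{t-1}$-measurable index $\pi_t$ and observes the $\mathcal H_t$-measurable response
$$y_t=G'(\Theta^*_{\pi_t})+\epsilon_t .$$
The policy may stop. As in [1], we assume $G''\ge l_\gamma>0$ on $[-\gamma,\gamma]$ and
$$\mathbb E[e^{u\epsilon_t}\mid\mathcal H_{t-1}]\le e^{u^2\sigma^2/2}\qquad(u\in\mathbb R).\tag{1}$$

**Online matrix completion procedure.** The estimator $\widehat\Theta_t$ minimizes $\Phi_t(\Theta)+\lambda_t\|\Theta\|_{nuc}$ over matrices with entries in $[-\gamma,\gamma]$, where $\Phi_t(\Theta)=t^{-1}\sum_{s\le t}[G(\Theta_{\pi_s})-y_s\Theta_{\pi_s}]$. Writing $E_\pi$ for the matrix unit at $\pi$, the noise matrix is
$$M_t=\sum_{s\le t}\epsilon_sE_{\pi_s}=-t\nabla\Phi_t(\Theta^*).$$

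**Summary statistics.** By time $t$, let $N_t$ be the largest number of samples in a row or column. Let $b_t$ and $t\bar p_t$ be the largest and smallest numbers of samples of a single entry. The statistic $S_t$ of [1] equals $N_t/t$, and $b_t\le N_t\le db_t$.

**Definition 2.1 (Optimal envelope).** Let $U(d,N,b,\alpha)$ be the infimum of all $z$ such that
$$\mathbb P\big(\exists t:\ N_t\le N,\ b_t\le b,\ \|M_t\|_{op}>z\big)\le\alpha$$
for every policy and every noise process satisfying (1) with $\sigma=1$. Define $U_{\rm fix}$ in the same way, allowing only schedules fixed in advance and i.i.d. standard normal noise.

## 3 Formal results

Section 3.1 gives the example, Section 3.2 shows that it is extremal, and Section 3.3 returns to the estimator. Proofs are in the appendices.

### 3.1 A tournament policy

Fix integers $m\ge1$, $Q\ge2$, $b\ge1$ and $d\ge(2Q)^m$. To *query* an entry is to sample it $b$ times. A *block* is an index set $A$ such that all of $A\times A$ has been queried.

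First query $(2Q)^m$ diagonal entries, which gives that many blocks of size one. Then repeat the following $m$ times.

1. Pair the surviving blocks in order. For each pair $A,A'$, query $A\times A'$ and $A'\times A$, forming the block $A\cup A'$.
2. Split the new blocks, in order, into groups of $Q$. In each group, keep only the block whose newly queried entries have the largest noise sum.

When $\Theta^*=0$, the comparison can be made from the responses alone. Let $e_Q$ be the expected maximum of $Q$ independent standard normal variables.

**Theorem 3.1 (Selection accumulates across scales).** Under i.i.d. standard normal noise, the policy stops at a deterministic time $T$ with $b_T=b$ and $N_T=2^mb$. For every $x>0$,
$$\mathbb P\Big(\|M_T\|_{op}>\sqrt b\,\big(m\,e_Q/\sqrt2-x\big)\Big)\ge1-e^{-x^2/2}.$$
In particular, let $d\to\infty$, $m=o(\log d)$ and $Q=\lfloor d^{1/m}/2\rfloor$. With probability tending to one,
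$$\|M_T\|_{op}\ge(1-o(1))\sqrt{b\,\log d\,\log_2(N_T/b)}.$$

**Remark 1.** Up to relabeling, the final sampling pattern is the same for every outcome. Fresh noise on that pattern would have norm $O(\sqrt{N_T}+\sqrt{b\log d})$. The excess is due entirely to feedback.

**Remark 2.** The example can be made to satisfy the near-uniformity conditions (C-1) and (C-2) of [1] at its final time. Take $2^mb\ge d$, and finish by sampling each untouched entry $\lfloor2^mb/d\rfloor$ times. The winning block and $b_T$ are unchanged, $N_T$ at most doubles, $\bar p_T\ge1/(4d^2)$, and $S_T\le4/d$.

### 3.2 Optimal gradient norm control

Put
$$\mathcal E(N,b,x)=\sqrt N+\sqrt{b\,\log(ed)\,\log(eN/b)}+\sqrt{bx}.$$

**Theorem 3.2 (Optimal envelope).** For all integers $d\ge1$ and $1\le b\le N\le db$, and all $0<\alpha\le1/4$,
$$c\,\mathcal E\big(N,b,\log(1/\alpha)\big)\le U(d,N,b,\alpha)\le C\,\mathcal E\big(N,b,\log(1/\alpha)\big).$$
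The upper bound holds for all $N\ge b$ and $\alpha\in(0,1)$.

**Corollary 3.3 (Price of adaptivity).** For $d\ge16$, over the parameter range of the two-sided bound,
$$\sup_{N,b,\alpha}\frac{U(d,N,b,\alpha)}{U_{\rm fix}(d,N,b,\alpha)}\asymp\sqrt{\log\log d}.$$
This order is attained at $N/b\asymp\log d$ and $\alpha=1/4$. Moreover, $U(d,N,b,1/4)\lesssim\sqrt N$ if and only if $N/b\gtrsim\log d\,\log\log d$.

**Idea of the upper bound.** We describe a test vector to an observer who watches the experiment unfold, and take a union bound over descriptions. Naming a row costs $\log d$ bits, but naming it through an edge that has already been sampled is much cheaper. While the relevant connected components are small, one name serves all scales of their growth, and this produces the middle term of $\mathcal E$. Once they are large, the cost of a name is shared among many rows.

### 3.3 Always-valid prediction error process

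**Theorem 3.4.** There is an absolute constant $C_0$ such that the following holds. For $\alpha\in(0,1)$, set
$$\lambda_t=\frac{C_0\sigma}{t}\,\mathcal E\Big(N_t,\ b_t,\ \log\frac1\alpha+\log\log(eb_t)\Big).$$
For every policy, with probability at least $1-\alpha$, we have $\lambda_t\ge2\|\nabla\Phi_t(\Theta^*)\|_{op}$ for all $t\ge1$, and
$$\|\widehat\Theta_t-\Theta^*\|_F\le\frac{3\sqrt{2r}\,\lambda_t}{l_\gamma\,\bar p_t}\qquad\text{for all $t$ with }\bar p_t>0.$$

**Remark 3.** The iterated logarithm cannot be dropped. If one entry is sampled forever under Gaussian noise, then $N_t=b_t=t$ and $\limsup\|M_t\|_{op}/\sqrt{2t\log\log t}=\sigma$ almost surely. For $d=1$ and $0<\Theta^*<\gamma$, the Gaussian-model estimator is eventually within $\lambda_t$ of the sample mean. So the all-time $O(t^{-1/2})$ bounds in Lemma 3.2 and Theorem 3.1 of [1] fail as stated. Their proof applies a fixed-threshold maximal inequality with a threshold that varies in time.

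**Remark 4.** When $\Theta^*=0$ and $\bar p_t>0$, the estimator is zero exactly when $t\lambda_t\ge\|M_t\|_{op}$. Take the policy of Remark 2 with $2^m\asymp\log d$. Tuning by any fixed multiple of $U_{\rm fix}$, at a fixed confidence level, then reports a nonzero matrix with probability tending to one.

## 4 Conclusions and Future Directions

The score envelope of [1] can be lowered to $\mathcal E$, and no further in terms of $d,N,b,\alpha$. Adaptive sampling costs one factor $\sqrt{\log(eN/b)}$ in the dimensional term of the fixed-design bound.

Our optimality claim concerns this envelope. We do not claim that the estimator is minimax for every policy, and we have not optimized constants. Two natural next steps are the sharp constant in the middle term and the corresponding envelope for sub-exponential noise.

## Appendix A. Main Proofs

### A.1 Proof of Theorem 3.1

No entry is queried twice, and the largest block has size $2^m$. This gives the counts.

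For a block $A$, put
$$Z(A)=\frac1{|A|\sqrt b}\sum_{i,j\in A}(M_T)_{ij}\le\frac{\|M_T\|_{op}}{\sqrt b}.$$
Merging two blocks of size $n$ queries $2n^2$ new entries. Hence
$$Z(A\cup A')=\tfrac12\big(Z(A)+Z(A')\big)+\xi,\qquad \xi\sim\mathcal N(0,1/2).$$
The variables $\xi$ of one stage are independent of each other and of earlier stages, and selection uses only them. By induction, the values of the survivors of stage $h$ are i.i.d. with law
$$Z_h\overset{d}{=}\tfrac12(Z_{h-1}+Z'_{h-1})+\max_{u\le Q}\xi_u,\qquad Z_0\sim\mathcal N(0,1),$$
where the variables on the right are independent.

Thus $\mathbb EZ_m=me_Q/\sqrt2$. By Gaussian concentration, the centered maximum is sub-Gaussian with variance proxy $1/2$. Since $\frac14+\frac14+\frac12=1$, each $Z_h-\mathbb EZ_h$ has variance proxy $1$. This proves the tail bound. The last assertion follows from $e_Q\sim\sqrt{2\log Q}$ and $\log Q\sim(\log d)/m$. $\square$

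### A.2 Proof of Theorem 3.2: lower bound

It suffices to treat each term of $\mathcal E$ separately, using Gaussian noise. Let $k=N/b\le d$.

- Querying one entry gives $U\gtrsim\sqrt{b\log(1/\alpha)}\ge\sqrt b$.
- Querying $\lfloor k\rfloor$ entries of one row gives $U\gtrsim\sqrt N$.
- Querying the diagonal gives $U\gtrsim\sqrt{bL}$. This covers the middle term if $k<2$ or $d<4$.

Otherwise take $m=\lfloor\log_2k\rfloor\wedge\lfloor\log_4d\rfloor$ and $Q=\lfloor d^{1/m}/2\rfloor$. Then $m\gtrsim\log(ek)$ and $Q\ge2\vee d^{1/(3m)}$. Since $e_Q\gtrsim\sqrt{\log Q}$, Theorem 3.1 with $x=2$ gives
$$U\ge\sqrt b\,\big(c\sqrt{L\log(ek)}-2\big).$$
Combining this with $U\gtrsim\sqrt b$ finishes the proof. $\square$

### A.3 Proof of Theorem 3.2: upper bound

Call an experiment *Gaussian* if it has a deterministic horizon $T$ and each $\epsilon_t$ is standard normal and independent of $\mathcal H_{t-1}$. The filtration is arbitrary. We also allow predictable idle steps, for which $E_{\pi_t}=0$. The main estimate is proved in Appendix B.

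**Lemma A.1.** Let $N,b,D\ge1$. Suppose that a Gaussian experiment surely has $N_T\le N$, $b_T\le b$, and at most $D$ distinct sampled entries in each row and column. With probability at least $3/4$,
$$\|M_T\|_{op}\le C\big(\sqrt N+\sqrt{bL\log(eD)}\big).$$

**Step 1: concentration.** Consider all Gaussian experiments that obey given pathwise constraints on the schedule, including $b_T\le b$. Suppose they all satisfy $\mathbb P(\|M_T\|_{op}\le z)\ge3/4$. We claim that they all satisfy
$$\mathbb P(\|M_T\|_{op}>z+y)\le e^{-y^2/(8b)}\qquad(y>0).\tag{2}$$

Let $p>0$ be the probability in (2), and let $\mathbb Q$ be $\mathbb P$ conditioned on that event. Use the natural filtration $\mathcal H_{t-1}=\sigma(\pi_1,\epsilon_1,\dots,\epsilon_{t-1},\pi_t)$. Let $\mathbb Q_t$ be the conditional law of $\epsilon_t$ under $\mathbb Q$. It is absolutely continuous, and the chain rule for relative entropy gives
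$$\sum_t\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q_t\,\|\,\mathcal N(0,1)\big)\le\log(1/p).$$
Let $g_t$ be the image of $\epsilon_t$ under the increasing map that carries $\mathbb Q_t$ to $\mathcal N(0,1)$. Talagrand's inequality [16] bounds the mean squared displacement of this map by twice the relative entropy. So $\mathbb E_{\mathbb Q}\sum_t(\epsilon_t-g_t)^2\le2\log(1/p)$.

Under $\mathbb Q$, the pairs $(\pi_t,g_t)$ form a Gaussian experiment with the same constraints. Each of the following events therefore has $\mathbb Q$-probability at least $3/4$:
$$\Big\|\sum_tg_tE_{\pi_t}\Big\|_{op}\le z,\qquad \Big\|\sum_t(\epsilon_t-g_t)E_{\pi_t}\Big\|_F^2\le b\sum_t(\epsilon_t-g_t)^2\le8b\log\frac1p .$$
They intersect, so $y\le\sqrt{8b\log(1/p)}$. This proves (2). In particular, Lemma A.1 also holds in expectation.

**Step 2: removing $D$.** Let $k=N/b$. The *ordinal* of a step is the number of visits to its entry so far, including the current one. Ordinals are predictable, so we may split $M_T$ by ordinal and apply Lemma A.1 to each piece. A piece with ordinals in $(u,v]$ has at most $v$ samples per entry and at most $d\wedge(N/u)$ distinct entries per row or column.

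If $k\ge\sqrt L$, split at $b/k^2$. The two pieces have expected norms at most $C(\sqrt N+L\sqrt b/k)$ and $C(\sqrt N+\sqrt{bL\log(ek^3)})$.

If $k<\sqrt L$, split at $b4^{-h}$ for $1\le h\le h_0=\lceil\log_4L\rceil$. The expected norms add up to at most
$$C\Big((h_0+1)\sqrt N+\sqrt{bL}+\sqrt{bL}\sum_{h\ge0}2^{-h}\sqrt{\log(e4^{h+1}k)}\Big),$$
and $(h_0+1)\sqrt N\le(h_0+1)L^{1/4}\sqrt b\lesssim\sqrt{bL}$.

In both cases $\mathbb E\|M_T\|_{op}\lesssim\mathcal E(N,b,0)$. By Markov's inequality and Step 1, (2) holds with $z=C\mathcal E(N,b,0)$ for all Gaussian experiments with $N_T\le N$ and $b_T\le b$.

**Step 3: sub-Gaussian noise.** Let $\epsilon$ have variance proxy $1$, and let $g$ be standard normal with density $\varphi$. For $u\ge0$,
$$\mathbb E(\pm\epsilon-u)_+\le\int_u^\infty e^{-v^2/2}dv\le4\varphi(u)=4\,\mathbb E[g;\,g>u]\le\mathbb E(5g-u)_+ .$$
Both variables are centered, so $5g$ dominates $\epsilon$ in convex order. Strassen's theorem gives a coupling with $\mathbb E[5g\mid\epsilon]=\epsilon$, and it can be chosen measurably in a parameter [17].

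Work in the natural filtration. Given the whole experiment, draw the $g_t$ independently from these kernels, using $\epsilon_t$ and its conditional law given $\mathcal H_{t-1}$. In the enlarged filtration, $(\pi_t,g_t)$ is a Gaussian experiment, and $M_T=5\,\mathbb E[\sum_tg_tE_{\pi_t}\mid\mathcal H_T]$. Jensen's inequality and (2) give
$$\mathbb E\exp\big((\|M_T\|_{op}/5-z)_+^2/(16b)\big)\le2 .$$
Thus $\|M_T\|_{op}\le5z+20\sqrt{b\log(2/\alpha)}$ with probability at least $1-\alpha$.

Finally, stop an arbitrary policy when this threshold is first exceeded, or just before a sample would violate $N_t\le N$ or $b_t\le b$. The stopped policy takes at most $T=dN$ samples. Applying the bound to it proves the theorem. $\square$

### A.4 Proofs of Corollary 3.3 and Theorem 3.4

By [2], a fixed Gaussian design has $\mathbb E\|M_T\|_{op}\lesssim\sqrt N+\sqrt{bL}$. Gaussian concentration, Lévy's maximal inequality and the three fixed designs of Appendix A.2 give
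$$U_{\rm fix}\asymp\sqrt N+\sqrt{bL}+\sqrt{b\log(1/\alpha)}.$$
With $k=N/b$, we get $U/U_{\rm fix}\lesssim1+\sqrt{L\log(ek)/(k+L)}\lesssim\sqrt{\log L}$. This order is attained at $k\asymp L$ and $\alpha=1/4$. Also, $k\gtrsim L\log(ek)$ is equivalent to $k\gtrsim L\log L$. This proves the corollary.

For Theorem 3.4, apply Theorem 3.2 for all integers $u,v\ge0$, with $b=2^u$, $N=2^{u+v}$ and confidence budget $\alpha/[3(u+1)^2(v+1)^2]$. The budgets sum to less than $\alpha$. At time $t$, take $u=\lceil\log_2b_t\rceil$ and $u+v=\lceil\log_2N_t\rceil$. Since $b\log(v+1)\le N$, the score bound follows.

The rest is the usual oracle argument. Write $\Delta=\widehat\Theta_t-\Theta^*=\Delta_1+\Delta_2$, where $\Delta_2$ is the compression of $\Delta$ to the orthogonal complements of the row and column spaces of $\Theta^*$. Then $\Delta_1$ has rank at most $2r$, and $\|\widehat\Theta_t\|_{nuc}\ge\|\Theta^*\|_{nuc}+\|\Delta_2\|_{nuc}-\|\Delta_1\|_{nuc}$. Optimality and strong convexity give
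$$\tfrac12l_\gamma\bar p_t\|\Delta\|_F^2\le\tfrac12\lambda_t\|\Delta\|_{nuc}+\lambda_t\big(\|\Delta_1\|_{nuc}-\|\Delta_2\|_{nuc}\big)\le\tfrac32\lambda_t\sqrt{2r}\,\|\Delta\|_F.\qquad\square$$

## Appendix B. Chaining for Adaptively Sampled Gaussian Matrices

This appendix proves Lemma A.1. Three combinatorial lemmas are deferred to Appendix B.5.

### B.1 Notations

Regard the rows and columns as the $2d$ vertices of a bipartite graph, and each sampled entry as an edge. Give each step weight $1/b$. Let $\nu_t(x,y)$ be the weight of the steps up to $t$ on the edge $xy$. Write $\nu_t(x,W)=\sum_{y\in W}\nu_t(x,y)$, and let $\nu_t(x)$ be the sum over all $y$.

Put $\Lambda=\log(eD)$, and let $k$ now denote the least power of $4$ that is at least $N/b+L\Lambda$. Then
$$\nu_T(x,y)\le1,\qquad\nu_T(x)\le k,\qquad L\le k/\Lambda.\tag{3}$$
We must show that $M=M_T/\sqrt b$ satisfies $\|M\|_{op}\lesssim\sqrt k$ with probability at least $3/4$.

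Let $\Gamma_t$ join two distinct vertices if they have a common neighbor through the edges $\pi_1,\dots,\pi_t$. Its degrees are at most $D^2$. Both $\Gamma_t$ and $\nu_t$ are known before $\epsilon_t$ is drawn.

Adding independent Brownian bridges, write $\epsilon_t/\sqrt b=B(t)-B(t-1)$, where $B$ is a Brownian motion with variance $1/b$ per unit time. For an integrand $\phi$, put $\|\phi\|^2=b^{-1}\int_0^T\phi^2$.

**Descriptions.** We use a prefix-free binary code in which a positive integer $n$ costs $O(\log(en))$ bits. A vertex name then costs $O(L)$ bits. A fixed decoder, specified by the constructions below, turns each word $\mathsf c$ into a bounded predictable integrand $\phi^{\mathsf c}$. During step $t$ it may use the word, the constants $d,b,k,D$, the indices $\pi_1,\dots,\pi_t$, and the past of $B$. It outputs zero when its instructions do not apply.

By the exponential martingale and Kraft's inequality, with probability at least $1-e^{-2}$ every word satisfies
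$$\int\phi^{\mathsf c}\,dB\le\tfrac12\|\phi^{\mathsf c}\|^2+|\mathsf c|+2.$$
We work on this event from now on, so words may be chosen with hindsight. If $\theta>0$ and a word of length at most $H$, with $H\ge1$, makes the decoder output $\theta\phi$ on the realized path, then
$$\int\phi\,dB\le\frac\theta2\|\phi\|^2+\frac{3H}\theta.\tag{4}$$

The test vector $w$ constructed next takes finitely many possible values. Stochastic integrals involving it are defined for each fixed value and then evaluated at the realized one. Locality of the Itô integral justifies applying (4) to them.

### B.2 Reduction to a regular test vector

Let $f$ be the concatenation of a pair of top unit singular vectors of $M$. Define
$$P(x,y)=\frac{\nu_T(x,y)}{4k}+\frac{\mathbf 1\{\nu_T(x,y)>0\}}{4D},\qquad\tilde\mu=\sum_{h\ge0}P^h\Big(f^2+\frac1{2d}\mathbf 1\Big),$$
where $f^2$ is the entrywise square. The matrix $P$ is symmetric with row sums at most $1/2$. Hence $\sum_x\tilde\mu_x\le6$ and $P\tilde\mu\le\tilde\mu$.

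Let the *level* $\ell(x)$ be the largest integer, even for columns and odd for rows, such that $\mu_x:=4^{-\ell(x)}\ge\tilde\mu_x/96$. Then $\mu_x<\tilde\mu_x/6$, so
$$\sum_x\mu_x\le1,\qquad\sum_y\nu_T(x,y)\mu_y\le64k\mu_x.\tag{5}$$
Levels lie between $1$ and $\log_4(192d)$, and all sums over $\ell$ use this range. On a sampled edge $xy$ we have $\mu_y\le64D\mu_x$. The levels of its endpoints thus differ by an odd number that is at most $J=\lceil\log_4(64D)\rceil\lesssim\Lambda$.

We have $|f_x|\le\sqrt{96\mu_x}$, and a bilinear form on a box is maximized at a corner. So there are $w_x=\pm\sqrt{\mu_x}$ with
$$\|M\|_{op}\le96\sum_{\text{edges }xy}w_xw_yM_{xy}.$$

Let $V_\ell$ be the set of vertices of level $\ell$, so that $\sum_\ell4^{-\ell}|V_\ell|\le1$. Put $g_0=1+\lceil\log_2\Lambda\rceil$. Call an odd gap $g\in[1,J]$ *near* if $g<g_0$, and *far* otherwise. We treat these two cases separately. In either case, let $I_\ell$ be the union of the sets $V_{\ell-g}$ over the gaps of that kind. It lies on one side of the bipartition. It suffices to prove in each case that
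$$Z:=\sum_\ell\sum_{i\in I_\ell}\sum_{j\in V_\ell}w_iw_jM_{ij}\lesssim\sqrt k.$$

Set $s=k/\Lambda^3$. For $i\in I_\ell$, let $C^\ell_t(i)$ be its component in the induced graph $\Gamma_t[I_\ell]$. Let $\kappa_\ell(i)$ be the first step $t\ge1$ with $|C^\ell_t(i)|>s$, or $\infty$ if there is none. A step $t$ on an edge $ij$ with $i\in I_\ell$ is *$\ell$-early* if $t<\kappa_\ell(i)$, and *$\ell$-late* otherwise. This splits $Z=Z_{\rm early}+Z_{\rm late}$.

### B.3 Early steps

We may assume $s\ge1$, since otherwise there are no early steps.

**A potential.** For each $\ell$ and every vertex $j$ with $\ell(j)\equiv\ell\pmod2$, let $X_j^\ell$ be the running integral of $w_i\,dB$ over the $\ell$-early steps on edges $ij$. Let $\bar X_j^\ell$ be its largest absolute value. By (5), $\langle X_j^\ell\rangle_T\le64k\mu_j$.

Let $z$ range over the integer powers of $2$. Put $z_\ell=2^{-\ell}\sqrt k$, which is such a power, and $\omega_\ell(z)=(z/z_\ell)\wedge(z_\ell/z)$. Define the finite quantities
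$$\Psi_j=\sum_\ell\sum_z\omega_\ell(z)\,z^2\,\mathbf 1\{\bar X_j^\ell\ge z\},\qquad\Psi=\sum_j\Psi_j.$$
If $\bar X_j^\ell\ge z_\ell$, the largest $z\le\bar X_j^\ell$ contributes at least $z_\ell\bar X_j^\ell/2$. So in all cases $z_\ell\bar X_j^\ell\le z_\ell^2+2\Psi_j$. Taking $\ell=\ell(j)$ and summing over $j$ gives
$$Z_{\rm early}\le\sqrt k+2\Psi/\sqrt k.\tag{6}$$

**Linearizing the potential.** Fix $X=X_j^\ell$ and $z$. Let $Y$ be the increment of $X$ since $|X|$ first reached $z$, frozen once $|Y|=z$ or $\langle Y\rangle=z^2/16$. If $\bar X\ge2z$ and $\langle X\rangle_T<z^2/16$, then $|Y_T|=z$. Itô's formula therefore gives
$$z^2\mathbf 1\{\bar X\ge2z\}\le z^2\mathbf 1\{z^2\le16\langle X\rangle_T\}+\frac{z^2}{16}\mathbf 1\{\bar X\ge z\}+2\int Y\,dY.$$
Multiply by $\omega_\ell(z)$ and sum over $z,\ell,j$. The left side is at least $\Psi/8$, because $\omega_\ell(z/2)\ge\omega_\ell(z)/2$. The first term on the right sums to $O(k)$, because $\sum_\ell\omega_\ell(z)\le3$ and $\langle X_j^\ell\rangle_T\le64k\mu_j$. Hence
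$$\frac\Psi{16}\le Ck+\sum_{j,\ell}\int\eta_j^\ell\,dX_j^\ell,\tag{7}$$
where $\eta_j^\ell$ is determined by $z_\ell$ and the past of $X_j^\ell$.

The process $Y$ moves only between the times at which $|X|$ first reaches $z$ and $2z$. These intervals are disjoint for different $z$, so
$$|\eta_j^\ell|\le\bar\eta_j^\ell:=2\max_{z\le\bar X_j^\ell}z\,\omega_\ell(z),$$
where an empty maximum is zero. A nonempty maximum is attained at some $z\le z_\ell$, and for this $z$ we have $z^3/z_\ell\le\Psi_j$. Thus $\bar\eta_j^\ell\le2\min(z_\ell,\Psi_j^{2/3}z_\ell^{-1/3})$. Summing the geometric series on each side of $z_\ell=\sqrt{\Psi_j}$ gives
$$\sum_\ell\bar\eta_j^\ell\lesssim\sqrt{\Psi_j}.\tag{8}$$

**Distributing the integral among roots.** Write $\mu(A)=\sum_{x\in A}\mu_x$. For $o\in I_\ell$, set
$$\phi^{o,\ell}=\frac{\eta_j^\ell\,w_i}{\mu(C_t^\ell(o))}$$
during each step $t<\kappa_\ell(o)$ on an edge $ij$ with $i\in C_t^\ell(o)$. In all other cases set $\phi^{o,\ell}=0$. Let $\phi^o=\sum_\ell\phi^{o,\ell}$. The last term of (7) equals $\sum_o\mu_o\int\phi^o\,dB$.

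Fix $j$ and $\ell$. Let $i_1,i_2,\dots$ be the neighbors of $j$ in $I_\ell$, in order of first appearance. At any step on $i_hj$, the component of $i_h$ contains $i_1,\dots,i_h$. Each edge has total weight at most $1$. Writing $\mathbf 1_j$ for the indicator of the steps at $j$, we obtain
$$\sum_o\mu_o\|\phi^{o,\ell}\mathbf 1_j\|^2\le(\bar\eta_j^\ell)^2\sum_h\frac{\mu_{i_h}}{\mu_{i_1}+\dots+\mu_{i_h}}\le(\bar\eta_j^\ell)^2\big(1+\log(D4^J)\big).$$
For each $j$, apply Minkowski's inequality to the sum over $\ell$, with $o$ ranging over the side opposite to $j$. Then use (8) and sum over $j$. This gives an absolute constant $C_1$ with
$$\sum_o\mu_o\|\phi^o\|^2\le C_1\Lambda\Psi.\tag{9}$$

**Describing $\phi^o$.** Give the name and level of $o$, and one bit for near or far. For each of the at most $J$ values of $\ell$ with $o\in I_\ell$, give the description of Lemma B.2(a), labeling vertices by their signs and gaps. By (3), the total length is $O(L+J\Lambda s)=O(k/\Lambda)$.

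This description is enough. Consider a step $t<\kappa_\ell(o)$ on an edge $ij$ with $i\in C_t^\ell(o)$. Every earlier neighbor of $j$ in $I_\ell$ lies in $C_t^\ell(o)$. All earlier steps between those vertices and $j$ were $\ell$-early, since components only grow. The decoder can therefore reconstruct the whole past of $X_j^\ell$, and hence $\eta_j^\ell$.

Apply (4) to each $\phi^o$ with $\theta=1/(16C_1\Lambda)$, and sum with weights $\mu_o$. By (7) and (9), $\Psi/16\le Ck+\Psi/32$. So $\Psi\lesssim k$, and (6) gives $Z_{\rm early}\lesssim\sqrt k$.

### B.4 Late steps

For each $\ell$, we describe the $\ell$-late steps between $I_\ell$ and $V_\ell$ in rounds $a=0,1,2,\dots$. Later rounds use more bits and miss less variance. In each round, some vertices become *active* and then stay active. A step on $ij$, with $i\in I_\ell$ and $j\in V_\ell$, is *covered* if both endpoints are active at that step.

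**Activating $I_\ell$ in the far case, or when $a\ge g_0$.** Let $i$ be active from step $\kappa_\ell(i)$ on. By (3), $L/s\le\Lambda^2$. Lemma B.2(b) describes the active vertices, with their signs and gaps, in
$$O(1+\Lambda^2|I_\ell|)\tag{10}$$
bits.

**Activating $I_\ell$ in the near case when $a<g_0$.** For each near gap $g<\ell$, put $q=k4^{-a}g^{-2}$. Apply Lemma B.3 with $I=V_{\ell-g}$ and $W=V_\ell$, obtaining a set $R$ and times $\tau(\cdot)$. For $i\in V_{\ell-g}$ with $\kappa_\ell(i)\le T$ and $\tau(i)\le T$, put $n_i=\lceil\nu_{\kappa_\ell(i)-1}(i)/q\rceil$. Let $i$ be active at step $t$ if
$$t\ge\tau(i)\quad\text{and}\quad\nu_t(i)>qn_i.$$
The other vertices of $V_{\ell-g}$ are never active. Being active implies $t\ge\kappa_\ell(i)$.

The late steps between $i$ and $V_\ell$ at which $i$ is inactive have weight at most $\nu_{\tau(i)-1}(i,V_\ell)+q$. By Lemma B.3, the sum of $\mu_i/b$ over all such steps, for all $\ell$ and $g$, is at most
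$$C\sum_{\ell,g}k4^{-a}g^{-2}\mu(V_{\ell-g})\lesssim k4^{-a}.\tag{11}$$

To describe this rule, name the vertices of $R$. The decoder can then list vertices as their times $\tau$ arrive. The list has at most $3\cdot4^ag^2|V_\ell|$ members. Give the positions of the relevant $i$ by Lemma B.1 with $\rho=4^ag^4$, together with their signs and the integers $n_i\le4^ag^2$. Since $L/q\le4^ag^2/\Lambda$, the cost for gap $g$ is
$$O\Big(1+\frac{4^ag^2}\Lambda|V_\ell|+(a+g)|V_{\ell-g}|+\frac{|V_\ell|}{g^2}\Big).\tag{12}$$

**Activating $V_\ell$.** For every vertex $j$, the decoder can compute the sum $v_t(j)$ of $\mu_i/b$ over the steps up to $t$ on edges $ij$ at which $i\in I_\ell$ was active. It appends $j$ to a second list when $v_t(j)$ reaches $k4^{-\ell-a}$. A vertex of $V_\ell$ is active once it is listed.

By (5), every listed vertex has level at most $\ell+a+3$. Lemma B.1 with $\rho=4^a$ gives the positions and signs of the listed members of $V_\ell$ in
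$$O\big(1+(a+1)|V_\ell|+4^{-a}\#\{j:\ell(j)\le\ell+a+3\}\big)\tag{13}$$
bits. For $j\in V_\ell$, the sum of $\mu_i/b$ over steps with $i$ active and $j$ inactive is less than $k4^{-a}\mu_j$.

**Total description length.** Let $H_{\ell,a}\ge1$ be the length of the description of round $a$ at level $\ell$, including the integers $\ell$ and $a$. Multiply (10), (12) and (13) by $4^{-\ell}$ and sum. We use three facts:

- $\sum_\ell4^{-\ell}|V_{\ell-g}|\le4^{-g}$ for every $g\ge0$;
- at most $\ell$ gaps occur at level $\ell$;
- in the far case, $\Lambda^2\sum_\ell4^{-\ell}|I_\ell|\lesssim\Lambda^24^{-g_0}\le1$.

The result is
$$\sum_\ell4^{-\ell}H_{\ell,a}\lesssim h_a:=\begin{cases}a+1+4^ag_0^3/\Lambda,&a<g_0,\\ a+\Lambda^2,&a\ge g_0.\end{cases}\tag{14}$$

**Summing the rounds.** Let $\psi^{\ell,a}$ equal $w_iw_j$ on the steps of level $\ell$ that are covered in round $a$ and in no earlier round, and zero elsewhere. Covered steps are late. Every late step between $I_\ell$ and $V_\ell$ is covered for large $a$, because $v_t(j)$ includes the current step. Hence $Z_{\rm late}=\sum_{\ell,a}\int\psi^{\ell,a}\,dB$.

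The quantity $4^\ell\|\psi^{\ell,a}\|^2$ is the sum of $\mu_i/b$ over these steps. We claim that
$$\sum_\ell4^\ell\|\psi^{\ell,a}\|^2\lesssim k4^{-a}.\tag{15}$$
For $a=0$, the left side is at most $\sum_i\mu_i\nu_T(i)\le k$. For $a\ge1$, the steps were missed in round $a-1$, so (11) and the bound following (13) apply.

The descriptions of rounds $0,\dots,a$ together determine $\psi^{\ell,a}$. Put $\bar h_a=h_0+\dots+h_a$, and apply (4) with $\theta=4^\ell2^a\sqrt{\bar h_a/k}$. By (14) and (15),
$$Z_{\rm late}\lesssim\sqrt k\sum_a2^{-a}\sqrt{\bar h_a}\le2\sqrt k\sum_a2^{-a}\sqrt{h_a}\lesssim\sqrt k\Big(1+\frac{g_0^{5/2}}{\sqrt\Lambda}+2^{-g_0}\Lambda\Big)\lesssim\sqrt k.$$
Together with Appendix B.3, this proves Lemma A.1. $\square$

### B.5 Auxiliary Lemmas

These lemmas concern a fixed realized schedule. The decoder orders every list by time of arrival and breaks ties by vertex name, so positions never change.

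**Lemma B.1 (Positions in a list).** For any $\rho\ge1$, a set of $m$ positions in a list of final length at most $n$ can be described in $O(1+m\log(e\rho)+n/\rho)$ bits.

**Proof.** Encode $m+1$ and the successive gaps $\Delta$ between positions. The gaps sum to at most $n$, and $\log(e\Delta)\le\log(e\rho)+\Delta/\rho$. $\square$

**Lemma B.2 (Growing components).** Let $I$ be a vertex set, and let $C_t(x)$ be the component of $x$ in $\Gamma_t[I]$. Let $\kappa(x)$ be the first step with $|C_t(x)|>s$. Each vertex of $I$ may carry a label of $O(\Lambda)$ bits.

(a) Given $o\in I$, there is a description of $O(\Lambda(s+1))$ bits from which the decoder knows, at each step $t$, whether $t<\kappa(o)$. If so, it also knows $C_t(o)$ and its labels.

(b) There is a description of $O(1+|I|(\Lambda+L/s))$ bits from which the decoder knows, at each step $t$, the set $\{x\in I:\kappa(x)\le t\}$ and its labels.

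**Proof.** Given some seeds in $I$, let $K_t$ be the union of their components at step $t$. Order $K_T$ with the seeds first and the other vertices by time of entry. Break ties so that a vertex $y$ entering at step $t$ is adjacent in $\Gamma_t$ to an earlier vertex, its parent.

Record the shape of the resulting forest, the labels, and the position of each $y$ in its parent's list of $\Gamma$-neighbors. This costs $O(\Lambda)$ bits per vertex. By induction along the order, the decoder can identify $y$ at its entry step. It cannot do so sooner, because an identified vertex is connected to a seed within $I$. So it recovers exactly $K_t$.

For (a), use the single seed $o$ and keep at most the first $\lfloor s\rfloor+1$ vertices. Then $t\ge\kappa(o)$ exactly when $\lfloor s\rfloor+1$ vertices have been identified.

For (b), go through the steps in order, and place a seed in each component of size greater than $s$ that has none yet. The components, taken at their seeding times, are disjoint. So there are at most $|I|/s$ seeds, and we name them all. At step $t$, the decoder outputs the components of $\Gamma_t[K_t]$ of size greater than $s$. $\square$

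**Lemma B.3 (Sparse covers).** Let $I,W$ be vertex sets and $0<q\le k$. There is $R\subseteq W$ with $|R|\le3|W|/q$ and the following property. Let $\tau(x)$ be the first step with $\nu_t(x,R)\ge q\wedge1$, or $T+1$ if there is none. Then
$$\#\{x:\tau(x)\le T\}\le\frac{3k|W|}q,\qquad\sum_{x\in I}\nu_{\tau(x)-1}(x,W)\le6eq|I|.$$

**Proof.** By (3), the number of $x$ with $\tau(x)\le T$ is at most $k|R|/(q\wedge1)$. If $q\le1$, take $R=W$.

If $q>1$, put each vertex of $W$ in $R$ independently with probability $1/q$. Fix $x$ and $y>0$. The event $\nu_{\tau(x)-1}(x,W)\ge y$ requires $\nu_t(x,R)<1$ at the first step $t$ with $\nu_t(x,W)\ge y$. Edge weights are at most $1$, and $1-e^{-u}\ge u/2$ on $[0,1]$. The probability of the event is therefore at most
$$e\,\mathbb Ee^{-\nu_t(x,R)}\le e^{1-y/(2q)}.$$
Integrating gives $\mathbb E\,\nu_{\tau(x)-1}(x,W)\le2eq$. By Markov's inequality, the bounds on $|R|$ and on the sum hold together with probability at least $1/3$. $\square$
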